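\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{times}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Log}{Log}
\allowdisplaybreaks

\begin{document}

\title{Blackwell Comparison of Preferential Attachment Networks with Changepoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A preferential attachment network does not forget how it began. Cirkovic, Wang and Zhang found that this memory can be useful: stronger preference before a changepoint lowers the asymptotic variance of the MLE after it. We ask whether such a past helps with every statistical question about the future, and which pasts do. For two initial graphs with equal numbers of nodes and edges, we prove that the first is more informative in the sense of Blackwell if and only if its degree sequence majorizes that of the second. In that case the growth of the first network can be converted, edge by edge and without knowing any parameter, into an exact sample of the growth of the second. It follows that the changepoint models are totally ordered by their pre-change offset at every finite network size. Majorization remains necessary when only two offsets are to be distinguished and the number of observed edges tends to infinity. This comes from a phase transition in the asymptotics of the R\'enyi divergences. We also show that Fisher information does not determine the ordering, and that the ordering characterizes affine attachment.
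\end{abstract}

\section{Introduction}

When a growing network is hit by a shock, everything we learn about the new regime comes through a graph that was built under the old one. Suppose that two online communities of equal size receive the same news. Attention in the first is concentrated on a few accounts, while in the second it is spread evenly. An analyst may wish to estimate the new attachment rule, to locate later changes, or to raise an alarm as soon as one occurs. There is no evident reason why the same community should be the better source of data for all of these tasks.

A standard setting for such questions is the preferential attachment (PA) model \cite{barabasi1999emergence}, in which a new node chooses an old one with probability proportional to its degree plus an offset $\delta$. Changepoints were introduced into this model in \cite{bhamidi2018change} and studied for general attachment functions in \cite{banerjee2023fluctuation}. Likelihood theory was developed in \cite{gao2017asymptotic} without a changepoint and in \cite{cirkovic2022likelihood} with one. The threshold for detecting a late change from one snapshot was found in \cite{bet2023detecting, kaddouri2024impossibility, du2025proof}. A separate line of work shows that the initial graph, or seed, leaves a permanent trace on the network \cite{bubeck2015influence, curien2015scaling, marchand2020influence}. There the seed is the unknown, whereas for us it plays the role of an experimental design. Partial orders on attachment functions are used in \cite{monch2026partial} to compare the depth and height of PA trees.

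Our starting point is Theorem 3.4 of \cite{cirkovic2022likelihood}. It states that if the offset changes from $\delta_1$ to $\delta_2$, then the post-change MLE of $\delta_2$ has a smaller asymptotic variance than in a network with no change when $\delta_1<\delta_2$, and a larger one when $\delta_1>\delta_2$. This is the only comparison we know of between the statistical values of different pasts, and it concerns one estimator in one limit. We ask when one past is better than another for every loss function and every future, that is, in the sense of Blackwell \cite{blackwell1953equivalent}. The answer is that its degree sequence must majorize the other. For a single new edge this is a classical property of majorization \cite{marshall2011inequalities, torgersen1991comparison}. The content of our result is that the criterion is unchanged over any number of edges, although each edge alters the design for all later ones.

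The necessity of majorization is perhaps the less expected half. With independent observations, an experiment that does not dominate another may come to dominate it in large samples, and \cite{mu2021blackwell} shows that R\'enyi divergences generically decide when this happens. Following that idea, we compute the asymptotic effect of the seed on the R\'enyi divergences between two PA models. At low orders the seed contributes a constant. At high orders it contributes a logarithmic term, whose coefficients are the functionals that define majorization. Long observation therefore never repairs a failure of the ordering.

Section~\ref{sec:model} introduces the model and the two orders. Section~\ref{sec:compare} contains the comparison theorem, its application to changepoints, and the characterization of affine attachment. Section~\ref{sec:measures} treats R\'enyi divergences and Fisher information, and Section~\ref{sec:conclusion} closes with open questions. The longer proofs are in the appendix.

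\section{Preferential Attachment Experiments}\label{sec:model}

\subsection{Growth from a seed}

Let $G(m)$ be a graph on the nodes $1,\dots,m$ with positive degrees $d=(d_1,\dots,d_m)$ and total degree $S=\sum_v d_v$. For $k>m$, the graph $G(k)$ is formed by joining a new node $k$ to a target $v_k\in\{1,\dots,k-1\}$. Write $D(k)=(D_v(k))_{v\le k}$ for the degrees in $G(k)$ and $\mathcal F_k$ for the history up to time $k$. Given a \emph{schedule} of offsets $\delta(k)>-1$, the targets are drawn according to
\begin{equation}\label{eq:rule}
\mathbb P(v_k=v\mid\mathcal F_{k-1})=\frac{D_v(k-1)+\delta(k)}{Z_{k-1}(\delta(k))},
\qquad Z_k(\delta):=S+2(k-m)+k\delta .
\end{equation}
A schedule may have any number of changepoints. The law of the targets depends on $G(m)$ only through $d$, and \eqref{eq:rule} makes sense for every vector $d$ of positive integers. We call such a vector a \emph{seed}. Two seeds are \emph{matched} if they have the same $m$ and the same $S$.

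The model PA$(t^\star;\delta_1,\delta_2)$ of \cite{bhamidi2018change, cirkovic2022likelihood} has $n$ nodes and uses the offset $\delta_1$ up to time $\lfloor nt^\star\rfloor$ and $\delta_2$ afterwards. As in \cite{cirkovic2022likelihood}, we start it from the seed $(2,2)$, so that $Z_k(\delta)=(2+\delta)k$. Any two of its realizations at a given time are matched.

\subsection{Majorization and comparison of experiments}

For $r\in\mathbb R$, define the excess degree above level $r$ by
\[
\Phi_r(d):=\sum_{v}(d_v-r)_+ .
\]
For matched seeds, $d$ \emph{majorizes} $d'$, written $d\succ d'$, if for every $j$ the $j$ largest entries of $d$ sum to at least as much as the $j$ largest entries of $d'$. By theorems of Hardy, Littlewood and P\'olya \cite[Chapters 2 and 4]{marshall2011inequalities}, this is equivalent to each of the following:
\begin{itemize}
\item $\Phi_r(d)\ge\Phi_r(d')$ for all $r\in\mathbb R$;
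\item $d'=Pd$ for some doubly stochastic matrix $P$.
\end{itemize}
It suffices to check the first condition at integers $r\ge2$, since both sides agree for $r\le1$ and are linear between integers.

An \emph{experiment} is a family of probability laws indexed by a parameter. For experiments $\mathcal E,\mathcal E'$ with the same parameter set, $\mathcal E$ is \emph{more informative} than $\mathcal E'$, written $\mathcal E\succeq\mathcal E'$, if a single Markov kernel maps each law in $\mathcal E$ to the corresponding law in $\mathcal E'$. Every risk function attainable in $\mathcal E'$, for any loss, is then attainable in $\mathcal E$. In particular, the optimal power at each level, all Bayes risks and all minimax risks are ordered. See \cite{blackwell1953equivalent, torgersen1991comparison}.

For a horizon $h\ge1$, let $\mathcal E_h(d)$ be the experiment in which $\mathbf v=(v_{m+1},\dots,v_{m+h})$ is observed and the whole schedule is the parameter. For $\Theta\subset(-1,\infty)$, let $\mathcal E_h(d;\Theta)$ be its restriction to constant schedules with value in $\Theta$. Under the constant offset $\delta$, the law of $\mathbf v$ is
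\begin{equation}\label{eq:lik}
p^d_\delta(\mathbf v)=\prod_{k=m+1}^{m+h}\frac{D_{v_k}(k-1)+\delta}{Z_{k-1}(\delta)} .
\end{equation}

For sequential problems we need a stronger notion. An \emph{online simulator} from $d$ to $d'$ is a rule that produces $v_k'$ from $v_{m+1},\dots,v_k$ and independent randomness, with the following property. For every schedule, if $(v_k)$ follows \eqref{eq:rule} from $d$, then $(v_k')$ follows \eqref{eq:rule} from $d'$ with the same schedule. The rule itself may not depend on the schedule.

\section{Comparing pasts}\label{sec:compare}

\subsection{Fixed seeds}

Our main result identifies the Blackwell order on matched seeds, and shows that very strong and very weak versions of it coincide.

\begin{theorem}\label{thm:main}
For matched seeds $d$ and $d'$, the following are equivalent.
\begin{itemize}
\item[(i)] $d\succ d'$.
\item[(ii)] There is an online simulator from $d$ to $d'$.
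\item[(iii)] $\mathcal E_h(d)\succeq\mathcal E_h(d')$ for every $h\ge1$.
\item[(iv)] For some $h\ge1$ and some set $\Theta$ with at least $h+1$ points, $\mathcal E_h(d;\Theta)\succeq\mathcal E_h(d';\Theta)$.
\item[(v)] For some two-point set $\Theta$, $\mathcal E_h(d;\Theta)\succeq\mathcal E_h(d';\Theta)$ for infinitely many $h$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Among trees of a given size, for instance, the star is the best seed and the path is the worst, whatever the inferential goal. By (ii), any monitoring scheme designed for $d'$ can be run on a network grown from $d$ with exactly the same laws of false alarms and detection delays. For a constant offset, \eqref{eq:lik} depends on $\mathbf v$ only through the final degree counts. These are therefore sufficient, and the comparison also holds when only the seed and an unlabeled final snapshot are available.

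The simulator is given in Algorithm~\ref{alg:sim}. A doubly stochastic matrix that maps $D$ to $D'$ also maps $D+\delta\mathbf 1$ to $D'+\delta\mathbf 1$ for every $\delta$, so it converts one target correctly. The concern is that it may send a low-degree target to a high-degree one, and so destroy the majorization needed at the next step. The following lemma rules this out. Here $e_v$ is the $v$-th unit vector.

\begin{algorithm}
\caption{Online simulator from $d$ to $d'$, where $d\succ d'$}\label{alg:sim}
\begin{algorithmic}
\State $D\gets d$, \ $D'\gets d'$
\For{$k=m+1,m+2,\dots$}
\State choose, by a fixed rule, a doubly stochastic $P$ with $D'=PD$
\State read $v_k$ and output $v_k'$, equal to $w$ with probability $P_{w v_k}$
\State $D\gets(D+e_{v_k},1)$, \ $D'\gets(D'+e_{v_k'},1)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Let $x$ and $y=Px$ be seeds, where $P$ is doubly stochastic. If $P_{wv}>0$, then $x+e_v\succ y+e_w$.
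\end{lemma}

\begin{proof}
Fix an integer $r$. Then
\begin{equation}\label{eq:increment}
\Phi_r(x+e_v)=\Phi_r(x)+1_{\{x_v\ge r\}},
\end{equation}
and similarly for $y+e_w$. Since $\Phi_r(x)\ge\Phi_r(y)$, only the case $x_v<r\le y_w$ needs attention. The columns of $P$ sum to one, so
\[
\Phi_r(x)-\Phi_r(y)=\sum_a\Big(\sum_b P_{ab}(x_b-r)_+-(y_a-r)_+\Big).
\]
The rows also sum to one, so each term is nonnegative by Jensen's inequality. As $y_w\ge r$, the term $a=w$ equals
\[
\sum_bP_{wb}\big((x_b-r)_+-(x_b-r)\big)=\sum_bP_{wb}(r-x_b)_+\ge P_{wv}>0 .
\]
Thus $\Phi_r(x)-\Phi_r(y)$ is positive. It is an integer, hence at least $1$, and $\Phi_r(x+e_v)\ge\Phi_r(y+e_w)$ follows.
\end{proof}

\subsection{The changepoint model}

In the changepoint model the graph at the changepoint is random. Grow a network from $(2,2)$ under a fixed past schedule $\eta=(\eta(3),\dots,\eta(m))$, and continue for $h$ more steps. Let $\mathcal C_{m,h}(\eta)$ be the experiment in which the entire history is observed and the schedule after time $m$ is the parameter. We write $\mathcal C_{m,h}(\delta_1;\Theta)$ when $\eta\equiv\delta_1$ and the later offset is a constant $\delta_2\in\Theta$. For $m=\lfloor nt^\star\rfloor$ and $h=n-m$, this is the family $\{\mathrm{PA}(t^\star;\delta_1,\delta_2):\delta_2\in\Theta\}$.

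\begin{theorem}\label{thm:past}
Let $m\ge4$ and $h\ge1$.
\begin{itemize}
\item[(a)] If $\eta(k)\le\eta'(k)$ for $3\le k\le m$, then $\mathcal C_{m,h}(\eta)\succeq\mathcal C_{m,h}(\eta')$.
\item[(b)] If $\Theta$ has at least $h+1$ points, for example if it is a nondegenerate interval, then
\[
\mathcal C_{m,h}(\delta_1;\Theta)\succeq\mathcal C_{m,h}(\delta_1';\Theta)
\quad\text{if and only if}\quad \delta_1\le\delta_1' .
\]
\end{itemize}
\end{theorem}

A more preferential past is thus at least as good for estimating $\delta_2$, for testing hypotheses about it, and for counting and locating any later changepoints. The same coupling gives an edge-by-edge, finite-sample counterpart of the variance inequality in \cite{cirkovic2022likelihood}.

\begin{corollary}\label{cor:edge}
Suppose that the offset is $\delta_1$ up to time $m\ge4$ and $\delta_2$ afterwards. For every $k\ge m$, the Fisher information about $\delta_2$ contributed by $v_{k+1}$, namely
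\[
\frac{1}{(2+\delta_2)k}\,\mathbb E\sum_{v=1}^k\frac1{D_v(k)+\delta_2}-\frac1{(2+\delta_2)^2},
\]
is strictly decreasing in $\delta_1$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:past}.

\subsection{Other attachment rules}

Algorithm~\ref{alg:sim} does not use the fact that new nodes have degree one. Hence (i) also implies (ii) when each new node sends several edges and the degrees are updated after each edge, as in \cite{gao2017asymptotic, bet2023detecting}. The same holds for the directed model of \cite{bollobas2003directed} if both the in-degrees and the out-degrees are ordered by majorization. There one copies the type of each step and runs one simulator on the heads of the edges and another on the tails.

The affine form of the rule, on the other hand, is essential. For $f:\{1,2,\dots\}\to(0,\infty)$, attachment by $f$ selects node $v$ with probability proportional to $f(d_v)$. Let $\mathcal E_1(d;\{f,g\})$ be the experiment in which one target is observed and the attachment function is either $f$ or $g$.

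\begin{theorem}\label{thm:affine}
Let $f$ and $g$ be positive and not proportional. Then $\mathcal E_1(d;\{f,g\})\succeq\mathcal E_1(d';\{f,g\})$ holds for all degree sequences of trees with $d\succ d'$ if and only if both $f$ and $g$ are affine.
\end{theorem}

See Appendix~\ref{app:affine} for the proof.

\section{Measures of information}\label{sec:measures}

\subsection{R\'enyi divergences over long horizons}

We now quantify the effect of the seed on testing between two constant offsets $\delta<\delta'$. For $\alpha\in\mathbb R$, the Hellinger transform at horizon $h$ is
\[
H_h(d):=\sum_{\mathbf v}p^d_\delta(\mathbf v)^\alpha\,p^d_{\delta'}(\mathbf v)^{1-\alpha}.
\]
For positive $\alpha\ne1$, the R\'enyi divergence of order $\alpha$ is $(\alpha-1)^{-1}\log H_h(d)$. Its behavior depends on whether
\[
\beta:=\alpha\delta+(1-\alpha)\delta'
\]
is itself an admissible offset. As $\alpha$ increases, $\beta$ decreases through $-1$ and tends to $-\infty$.

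\begin{theorem}\label{thm:renyi}
Let $d$ and $d'$ be matched seeds, and let $h\to\infty$.
\begin{itemize}
\item[(a)] If $\beta>-1$, then
\[
\frac{H_h(d)}{H_h(d')}\to\prod_{v=1}^m\frac{\kappa(d_v)}{\kappa(d_v')},
\qquad
\kappa(i):=\frac{\Gamma(i+\beta)}{\Gamma(i+\delta)^\alpha\,\Gamma(i+\delta')^{1-\alpha}} .
\]
\item[(b)] If $\beta=-r$, where $r>1$ is not an integer and $\Phi_r(d),\Phi_r(d')>0$, then for some $C\in(0,\infty)$,
\[
\frac{H_h(d)}{H_h(d')}\sim C\,h^{\Phi_r(d)-\Phi_r(d')} .
\]
\end{itemize}
\end{theorem}

By (a), the seed changes the Hellinger affinity by an explicit factor that does not fade as the network grows. By (b), one pair of offsets is enough to expose a failure of any of the inequalities $\Phi_r(d)\ge\Phi_r(d')$. To state this in terms of tests, let $\pi_h(d;\epsilon)$ be the power of the most powerful level $\epsilon$ test of $\delta'$ against $\delta$, based on $h$ edges grown from $d$.

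\begin{corollary}\label{cor:power}
Let $d$ and $d'$ be matched, and suppose that $d$ does not majorize $d'$. For every pair $-1<\delta<\delta'$, there is $c>0$ such that for all large $h$,
\[
\sup_{0<\epsilon\le1}\frac{\pi_h(d';\epsilon)}{\pi_h(d;\epsilon)}\ge h^c .
\]
\end{corollary}

The levels at which this gap appears tend to zero with $h$. Both results are proved in Appendix~\ref{app:renyi}.

\subsection{Fisher information}

Let $I_h(d;\delta)$ be the Fisher information of \eqref{eq:lik}. In view of the variance comparison in \cite{cirkovic2022likelihood}, one might expect the Blackwell order to follow once $I_h$ is ordered for all $h$ and $\delta$. However, a weaker condition than majorization already orders all of these quantities.

\begin{theorem}\label{thm:fisher}
Let $d$ and $d'$ be matched seeds such that $\sum_vu^{d_v}>\sum_vu^{d_v'}$ for all $u\in(0,1)$. Then $I_h(d;\delta)>I_h(d';\delta)$ for all $h\ge1$ and all $\delta>-1$.
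\end{theorem}

The proof is in Appendix~\ref{app:fisher}. As an example, take
\[
d=(5,3,3,3,3,1,1,1,1,1,1,1),\qquad d'=(4,4,4,2,2,2,1,1,1,1,1,1),
\]
both of which are possible degree sequences of $G(12)$ in the changepoint model. We have
\[
\sum_vu^{d_v}-\sum_vu^{d_v'}=u(1-u)^2(1-u+u^2)>0,\qquad 0<u<1,
\]
so $d$ has strictly more Fisher information at every horizon and every offset. Yet $\Phi_3(d)=2<3=\Phi_3(d')$. By Theorem~\ref{thm:main}, there is no horizon and no interval of offsets for which $d$ is more informative than $d'$. By Corollary~\ref{cor:power}, for any two offsets there are levels at which the best test from $d'$ is more powerful by a factor that grows polynomially in $h$.

\section{Conclusion}\label{sec:conclusion}

We have shown that majorization of degrees is exactly the condition under which one past of an affine PA network is more informative than another about its future. The efficiency gain observed in \cite{cirkovic2022likelihood} reflects an exact relation between experiments: a network with a more preferential past can reproduce a network with a less preferential one, whatever happens after the changepoint.

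Two questions lie outside our results. We have compared only seeds of equal size, and we do not have a criterion for seeds of different sizes. We have also assumed that the graph at the changepoint is observed. If only the final unlabeled network is available, the randomness of the past acts as additional noise, and we do not know whether the ordering in Theorem~\ref{thm:past} survives.

\appendix
\section{Proofs}

For $f:\{1,2,\dots\}\to[0,\infty)$, define the total weight of all continuations of a seed by
\[
W_h^f(d):=\sum_{\mathbf v}\prod_{k=m+1}^{m+h}f\big(D_{v_k}(k-1)\big).
\]
Write $d^{+v}:=(d+e_v,1)$ for the seed obtained by attaching a new node to $v$. Splitting the sum according to the first target gives
\begin{equation}\label{eq:recursion}
W_0^f(d)=1,\qquad W^f_{h+1}(d)=\sum_{v=1}^mf(d_v)\,W^f_h(d^{+v}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

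To show that (iv) implies (i), we continue the likelihood to the inadmissible offsets $\delta=-r$. There it becomes a signed measure, whose total variation determines $\Phi_r$. We allow random seeds so that the argument also covers Theorem~\ref{thm:past}. Let $W_{h,r}$ denote $W_h^f$ for $f(i)=|i-r|$.

\begin{lemma}\label{lem:signed}
Fix integers $h\ge1$ and $r\ge2$, and consider seeds with given $m$ and $S$.
\begin{itemize}
\item[(a)] $W_{h,r}(d)$ is a strictly increasing function of $\Phi_r(d)$.
\item[(b)] Let $X$ and $X'$ be random elements of finite sets, with laws not depending on $\delta$, that determine seeds $d(X)$ and $d(X')$. Let $\mathcal E$ be the experiment that observes $X$ and $h$ targets grown from $d(X)$ with a constant offset $\delta\in\Theta$, and define $\mathcal E'$ likewise. If $|\Theta|\ge h+1$ and $\mathcal E\succeq\mathcal E'$, then
\[
\mathbb E\,W_{h,r}(d(X))\ge\mathbb E\,W_{h,r}(d(X')).
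\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $a=\Phi_r(d)$ and $b=\sum_v(r-d_v)_+$. The nodes of degree above $r$ have total weight $a$, and attaching a new node to one of them changes $(a,b)$ to $(a+1,b+r-1)$. The nodes of degree below $r$ have total weight $b$, and attaching to one of them changes $(a,b)$ to $(a,b+r-2)$. Nodes of degree $r$ have weight zero. By \eqref{eq:recursion}, $W_{h,r}(d)=\omega_h(a,b)$, where $\omega_0\equiv1$ and
\[
\omega_h(a,b)=a\,\omega_{h-1}(a+1,b+r-1)+b\,\omega_{h-1}(a,b+r-2)
\]
for integers $a,b\ge0$. By induction, $\omega_h$ is nonnegative, nondecreasing in each argument, and positive when $a\ge1$. Hence
\[
\omega_h(a+1,b+1)-\omega_h(a,b)\ge\omega_{h-1}(a+2,b+r)>0 .
\]
Since $a-b=S-rm$ is fixed, this proves (a).

(b) Let $Q_\delta(x,\mathbf v)=\mathbb P(X=x)\prod_k(D_{v_k}(k-1)+\delta)$, with degrees computed from the seed $d(x)$, and define $Q'_\delta$ likewise. The denominators in \eqref{eq:lik} are the same in both experiments. So there is a Markov kernel $K$ with
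\[
Q'_\delta(x',\mathbf v')=\sum_{x,\mathbf v}K(x',\mathbf v'\mid x,\mathbf v)\,Q_\delta(x,\mathbf v),\qquad\delta\in\Theta .
\]
Both sides are polynomials in $\delta$ of degree at most $h$, so the identity holds for all real $\delta$. Setting $\delta=-r$, taking absolute values and summing over $(x',\mathbf v')$ gives $\sum|Q'_{-r}|\le\sum|Q_{-r}|$. This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i) and run Algorithm~\ref{alg:sim}. Appending the same entry to two vectors preserves majorization. Lemma~\ref{lem:step} therefore shows by induction that $D(k)\succ D'(k)$ for all $k$, so the required matrix $P$ always exists. Given the past of both networks, and under any schedule, the probability that $v'_k=w$ is
\[
\sum_vP_{wv}\,\frac{D_v(k-1)+\delta(k)}{Z_{k-1}(\delta(k))}=\frac{D'_w(k-1)+\delta(k)}{Z_{k-1}(\delta(k))}.
\]
The right side depends only on the past of the simulated network, so it is also the conditional probability given that past alone. This proves (ii).

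The first $h$ steps of an online simulator form a Markov kernel, so (ii) implies (iii). Restricting the parameter set shows that (iii) implies (iv) and (v).

Under (iv), Lemma~\ref{lem:signed} with deterministic seeds gives $\Phi_r(d)\ge\Phi_r(d')$ for all integers $r\ge2$, which is (i). Under (v), we have $\pi_h(d';\cdot)\le\pi_h(d;\cdot)$ for infinitely many $h$. Then (i) follows from Corollary~\ref{cor:power}, whose proof below does not use the present theorem.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:past} and Corollary~\ref{cor:edge}}\label{app:past}

Couplings that preserve majorization are a standard tool for balls-in-bins processes \cite{azar1999balanced}. We need the following version.

\begin{lemma}\label{lem:coupling}
Let $k\ge4$ and $\eta(j)\le\eta'(j)$ for $3\le j\le k$. Networks grown from $(2,2)$ under $\eta$ and $\eta'$ can be coupled so that $D(j)\succ D'(j)$ for all $j\le k$. If $\eta(j)<\eta'(j)$ for some $4\le j\le k$, then $\Phi_{k-1}(D(k))>\Phi_{k-1}(D'(k))$ with positive probability.
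\end{lemma}

\begin{proof}
Suppose that $x=D(j-1)\succ y=D'(j-1)$. Draw $v_j$ from $x$ with offset $\eta(j)$ and apply one step of Algorithm~\ref{alg:sim}. This gives a node $w$, with law proportional to $y_w+\eta(j)$, such that $x+e_{v_j}\succ y+e_w$. The ratio $(i+\eta(j))/(i+\eta'(j))$ is nondecreasing in $i$. Hence $y_w$ stochastically dominates the degree of a node drawn from $y$ with offset $\eta'(j)$, and we may draw such a node $v_j'$ so that $y_{v_j'}\le y_w$. By \eqref{eq:increment}, $y+e_w\succ y+e_{v_j'}$. Thus $D(j)\succ D'(j)$.

No degree in $G(k)$ exceeds $k$. The value $k$ is attained, by a single node, exactly when all targets equal $1$ or all targets equal $2$. Therefore
\[
\mathbb E\,\Phi_{k-1}(D(k))=2\prod_{j=3}^k\frac{j-1+\eta(j)}{(2+\eta(j))(j-1)} .
\]
The factor $j=3$ is constant, and each factor with $j\ge4$ is strictly decreasing in $\eta(j)$. This proves the last claim.
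\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:past}]
(a) Given the observed history up to time $m$, draw a second history from its conditional law under the coupling of Lemma~\ref{lem:coupling}, using independent randomness. The second history has the law prescribed by $\eta'$, and $D(m)\succ D'(m)$. Given both histories, the later observed targets still follow \eqref{eq:rule} from $D(m)$. Apply Algorithm~\ref{alg:sim} to them. Neither step uses the schedule after time $m$.

(b) Sufficiency is a special case of (a). Suppose that $\delta_1>\delta_1'$, and apply Lemma~\ref{lem:coupling} with the roles of the networks exchanged. Then $\Phi_{m-1}(D'(m))\ge\Phi_{m-1}(D(m))$, with strict inequality on an event of positive probability. Lemma~\ref{lem:signed}(a) gives $\mathbb E\,W_{h,m-1}(D'(m))>\mathbb E\,W_{h,m-1}(D(m))$. By Lemma~\ref{lem:signed}(b), with $X$ and $X'$ the histories up to time $m$, the comparison fails.
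\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
Let $g(i)=1/(i+\delta_2)$ and $c_r=g(r+1)-2g(r)+g(r-1)>0$. For integers $i\ge1$,
\[
g(i)=g(1)+(g(2)-g(1))(i-1)+\sum_{r\ge2}c_r(i-r)_+ .
\]
So $\sum_vg(D_v(k))$ is a constant plus $\sum_{r\ge2}c_r\Phi_r(D(k))$. Now apply Lemma~\ref{lem:coupling} to the schedules that equal $\delta_1<\delta_1'$, respectively, up to time $m$, and $\delta_2$ afterwards.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

\begin{proof}
If $f$ and $g$ are affine and $d'=Pd$, then $P$ maps the weight vector $(f(d_v))_v$ to $(f(d_v'))_v$, and similarly for $g$. Its columns give the required kernel.

Conversely, suppose that the comparison holds and that $f$ or $g$ is not affine. Choose $i\ge2$ such that
\[
a=f(i+1)-2f(i)+f(i-1)\quad\text{and}\quad b=g(i+1)-2g(i)+g(i-1)
\]
are not both zero. A vector of positive integers is the degree sequence of a tree exactly when $\sum_v(2-d_v)=2$. Let $d'$ be any such vector that has $i-1,i,i,i,i+1$ among its entries; one exists by padding with ones. Obtain $d$ by replacing two entries $i,i$ by $i-1,i+1$. Then $d$ is the degree sequence of a tree, $d\succ d'$, and the entries of $d$ and $d'$ take the same set of values.

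Write $S_f(d)=\sum_vf(d_v)$. The likelihood ratio of $g$ to $f$ at the target $v$ is
\[
\frac{g(d_v)}{f(d_v)}\cdot\frac{S_f(d)}{S_g(d)} .
\]
After a Markov kernel is applied, each likelihood ratio is a weighted average of the original ones. So the maximum cannot increase and the minimum cannot decrease. The first factor has the same range for $d$ and $d'$, which forces $S_f(d)/S_g(d)=S_f(d')/S_g(d')$. Since $S_f(d)=S_f(d')+a$ and $S_g(d)=S_g(d')+b$, the function $\chi=ag-bf$ satisfies
\begin{equation}\label{eq:chi}
\sum_v\chi(d_v')=0
\end{equation}
for every such $d'$. For $j\ge2$, appending one entry $j$ and $j-2$ ones to $d'$ gives another vector of the same kind. Hence $\chi(j)=(2-j)\chi(1)$ for all $j\ge1$, and \eqref{eq:chi} becomes $2\chi(1)=0$. Thus $ag=bf$, so $f$ and $g$ are proportional, a contradiction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:renyi} and Corollary~\ref{cor:power}}\label{app:renyi}

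Throughout this section, $f(i)=(i+\delta)^\alpha(i+\delta')^{1-\alpha}$. For matched seeds the denominators in \eqref{eq:lik} cancel, so
\begin{equation}\label{eq:ratio}
\frac{H_h(d)}{H_h(d')}=\frac{W_h^f(d)}{W_h^f(d')}.
\end{equation}
We analyze $W_h^f$ using the generating functions of increasing trees \cite{bergeron1992varieties} and a transfer argument from \cite{flajolet1990singularity}. Assume that $\beta\notin\{-1,-2,\dots\}$, and set
\[
\psi_i(\zeta):=\sum_{j\ge0}f(i)f(i+1)\cdots f(i+j-1)\frac{\zeta^j}{j!},
\]
\[
q:=1+(1+\beta)_+,\qquad s(d):=\frac1q\sum_v(d_v+\beta)_+ .
\]
Define $\kappa(i)$ as in Theorem~\ref{thm:renyi} if $i+\beta>0$, and put $\kappa(i):=\psi_i(1)$ if $i+\beta<0$.

\begin{lemma}\label{lem:asymp}
Each $\kappa(i)$ is finite and positive. There are constants $\rho,\lambda\in(0,\infty)$, not depending on the seed, such that for every seed $d$ with $s=s(d)>0$,
\[
\frac{W_h^f(d)}{h!}\sim\frac{\lambda^{-s}\prod_v\kappa(d_v)}{\Gamma(s)}\,\rho^{-h}h^{s-1}\qquad\text{as }h\to\infty .
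\]
\end{lemma}

\begin{proof}
\emph{Step 1: the functions $\psi_i$.} The $j$-th coefficient of $\psi_i$ is
\[
\frac{\Gamma(j+i+\delta)^\alpha\,\Gamma(j+i+\delta')^{1-\alpha}}{\Gamma(j+1)\,\Gamma(i+\delta)^\alpha\,\Gamma(i+\delta')^{1-\alpha}} .
\]
By Stirling's series it has a complete asymptotic expansion in the powers $j^{i+\beta-1-l}$, $l\ge0$, with leading coefficient $\Gamma(i+\delta)^{-\alpha}\Gamma(i+\delta')^{\alpha-1}$. In particular, $\psi_i$ is analytic in the unit disk. If $i+\beta<0$, the series converges absolutely on the closed disk, and $0<\psi_i(1)<\infty$.

Suppose that $i+\beta>0$. For $a>0$, the coefficients of $(1-\zeta)^{-a}$ have an expansion of the same type with leading term $j^{a-1}/\Gamma(a)$, and those of $-\log(1-\zeta)$ are $1/j$. Subtract from $\psi_i$ the function $\kappa(i)(1-\zeta)^{-(i+\beta)}$, then suitable multiples of $(1-\zeta)^{-(i+\beta-l)}$ for integers $1\le l<i+\beta$, and a multiple of $\log(1-\zeta)$ if $\beta$ is an integer. What remains converges absolutely on the closed disk. In both cases,
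\begin{equation}\label{eq:psi}
\psi_i(\zeta)\sim\kappa(i)(1-\zeta)^{-(i+\beta)_+}\qquad\text{as }\zeta\to1,\ |\zeta|<1 .
\end{equation}
All powers are principal values.

\emph{Step 2: the generating function.} Let $T$ be the power series solving $T'=\psi_1(T)$ with $T(0)=0$. Its coefficients are nonnegative, and $T(z)=z+f(1)z^2/2+\cdots$. Put $F_d(z)=\prod_v\psi_{d_v}(T(z))$. Since $\psi_i'=f(i)\psi_{i+1}$,
\begin{equation}\label{eq:ode}
F_d(0)=1,\qquad F_d'=\sum_vf(d_v)F_{d^{+v}} .
\end{equation}
Comparing with \eqref{eq:recursion} shows that $F_d(z)=\sum_hW_h^f(d)z^h/h!$.

Let $\rho=\int_0^1d\zeta/\psi_1(\zeta)\in(0,1]$. The inverse of $y\mapsto\int_0^yd\zeta/\psi_1(\zeta)$ is real analytic on $[0,\rho)$, tends to $1$ at $\rho$, and has Taylor series $T$ at $0$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. So $T$ converges for $|z|<\rho$, and $T(\rho)=1$ by monotone convergence. Hence $T$ is continuous on $|z|\le\rho$. Since its coefficients of $z$ and $z^2$ are positive, $|T(z)|<1$ there except at $z=\rho$. It follows that each $F_d$, and by \eqref{eq:ode} each $F_d'$, is analytic in $|z|<\rho$ and bounded outside any neighborhood of $\rho$.

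\emph{Step 3: behavior at $\rho$.} All limits in this step are as $z\to\rho$ with $|z|<\rho$. By \eqref{eq:psi},
\[
\frac{d}{dz}(1-T)^q=-q(1-T)^{(1+\beta)_+}\psi_1(T)\to-q\kappa(1).
\]
Integrating along the segment from $z$ to $\rho$ gives $(1-T(z))^q\sim\lambda(1-z/\rho)$, where $\lambda:=q\kappa(1)\rho$. Thus
\[
Y(z):=q\Log(1-T(z))-\Log(1-z/\rho)
\]
satisfies $e^{Y(z)}\to\lambda$. On the intersection of the disk with a small ball around $\rho$, the function $Y-\Log e^Y$ is continuous, takes values in $2\pi\mathrm i\mathbb Z$, and vanishes at real points. It is therefore zero, and $Y(z)\to\log\lambda$. Together with \eqref{eq:psi}, this gives, for every seed $x$,
\begin{equation}\label{eq:sing}
F_x(z)\sim C_x(1-z/\rho)^{-s(x)},\qquad C_x:=\lambda^{-s(x)}\prod_v\kappa(x_v).
\end{equation}

Now let $s=s(d)>0$. If $\beta>-1$, then $s(d^{+v})=s+1$ for all $v$. If $\beta<-1$, then $s(d^{+v})\le s+1$, with equality when $d_v+\beta>0$, and such a $v$ exists. By \eqref{eq:ode} and \eqref{eq:sing}, $F_d'(z)\sim C'(1-z/\rho)^{-s-1}$ for some $C'>0$. Integrating along the real axis and comparing with \eqref{eq:sing} shows that $C'=sC_d/\rho$.

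\emph{Step 4: coefficients.} Let $R(z)=F_d'(z)-C'(1-z/\rho)^{-s-1}$. By Steps 2 and 3, for every $\epsilon>0$ there is $M_\epsilon<\infty$ with
\[
|R(z)|\le\epsilon|1-z/\rho|^{-s-1}+M_\epsilon,\qquad|z|<\rho .
\]
Since $s>0$, we have $\int_{-\pi}^\pi|1-(1-1/h)e^{\mathrm i\theta}|^{-s-1}d\theta=O(h^s)$. Cauchy's formula on the circle $|z|=\rho(1-1/h)$ then shows that the coefficient of $z^{h-1}$ in $R$ is $o(\rho^{-h}h^s)$. The coefficient of $z^{h-1}$ in $F_d'$ therefore satisfies
\[
\frac{W_h^f(d)}{(h-1)!}\sim\frac{sC_d}{\Gamma(s+1)}\,\rho^{-h}h^s ,
\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
If $\beta>-1$, then $s(d)=s(d')=(S+m\beta)/(2+\beta)>0$. If $\beta=-r<-1$, then $s(d)=\Phi_r(d)$ and $s(d')=\Phi_r(d')$. In each case, insert Lemma~\ref{lem:asymp} into \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Choose an integer $r_0$ with $\Phi_{r_0}(d)<\Phi_{r_0}(d')$. If $r_0>\max_vd_v$, the same inequality holds at $\max_vd_v$, so we may assume that $r_0\le\max_vd_v$. Also $r_0\ge2$, because the seeds are matched. By continuity, there is $r\in(r_0-1,r_0)$ with $0<\Phi_r(d)<\Phi_r(d')$. Take $\alpha=(\delta'+r)/(\delta'-\delta)$. Then $\alpha>1$ and $\beta=-r$.

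Let $M$ be the supremum in the statement. Let $L=p^d_\delta/p^d_{\delta'}$ and $L'=p^{d'}_\delta/p^{d'}_{\delta'}$, and take expectations under the offset $\delta'$. By the Neyman--Pearson lemma, for $t\ge0$,
\begin{align*}
\mathbb E(L'-t)_+&=\max_{0\le\epsilon\le1}\big(\pi_h(d';\epsilon)-t\epsilon\big)\\
&\le\max_{0\le\epsilon\le1}\big(M\pi_h(d;\epsilon)-t\epsilon\big)=\mathbb E(ML-t)_+ .
\end{align*}
Since $x^\alpha=\alpha(\alpha-1)\int_0^\infty(x-t)_+t^{\alpha-2}dt$ for $x\ge0$, it follows that $H_h(d')\le M^\alpha H_h(d)$. By Theorem~\ref{thm:renyi}(b), the claim holds for any $0<c<(\Phi_r(d')-\Phi_r(d))/\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fisher}}\label{app:fisher}

\begin{proof}
Write $Z_k=Z_k(\delta)$. Differentiating the logarithm of \eqref{eq:lik} twice and using \eqref{eq:rule} gives
\begin{equation}\label{eq:fisher}
I_h(d;\delta)=\sum_{k=m}^{m+h-1}\left(\frac1{Z_k}\sum_{v=1}^k\mathbb E\frac1{D_v(k)+\delta}-\frac{k^2}{Z_k^2}\right).
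\end{equation}
For each $v$, the weight $D_v(k)+\delta$ is a Markov chain whose transition operator at time $k$ is
\[
\mathcal L_k=\mathrm{Id}+\mathcal A/Z_k,\qquad(\mathcal Ag)(y):=y\big(g(y+1)-g(y)\big).
\]
These operators are the same for matched seeds, so the nodes $v>m$ contribute equally to $I_h(d;\delta)$ and $I_h(d';\delta)$.

For $y>0$, let $b_j(y)=\int_0^1u^{y-1}(1-u)^jdu$, so that $b_0(y)=1/y$. We have $b_j(y+1)-b_j(y)=-b_{j+1}(y)$ and $(y+j+1)b_{j+1}(y)=(j+1)b_j(y)$. Hence $\mathcal Ab_j=(j+1)(b_{j+1}-b_j)$, and
\[
\mathcal L_kb_j=\Big(1-\frac{j+1}{Z_k}\Big)b_j+\frac{j+1}{Z_k}\,b_{j+1}.
\]
The operators $\mathcal L_k$ commute, so we may compute $\mathcal L_m\cdots\mathcal L_{k-1}b_0$ by applying $\mathcal L_m$ first, then $\mathcal L_{m+1}$, and so on. When $\mathcal L_{m+l}$ is applied, only the indices $j\le l$ are present. The hypothesis rules out $d=d'=(1,\dots,1)$, so $S\ge m+1$, and $Z_{m+l}>S-m+l\ge l+1$. Therefore $\mathcal L_m\cdots\mathcal L_{k-1}b_0$ is a convex combination of the $b_j$. This means that for $v\le m$,
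\[
\mathbb E\frac1{D_v(k)+\delta}=\int_0^1u^{d_v+\delta-1}\,\phi_k(u)\,du ,
\]
where $\phi_k$ is a convex combination of powers of $1-u$ and is the same for both seeds. By \eqref{eq:fisher},
\[
I_h(d;\delta)-I_h(d';\delta)=\int_0^1\Big(\sum_vu^{d_v}-\sum_vu^{d_v'}\Big)u^{\delta-1}\sum_{k=m}^{m+h-1}\frac{\phi_k(u)}{Z_k}\,du>0 .\qedhere
\]
\end{proof}

\end{document}
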